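\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\Ha}{\mathcal{H}_1}
\newcommand{\Hh}{\widehat{\mathcal{H}}_1}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{\bf False Discovery Rate Control by Bi-Gaussian Mirrors:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Wu, Yuan and Jiang (2026) asserts that the bi-Gaussian mirrors (BGM) procedure asymptotically controls the false discovery rate (FDR) whenever the coefficient estimates are consistent and the null statistics are weakly dependent. We show that this statement is false, so it cannot be proved at full strength. In a Gaussian linear model fitted by least squares, all of its assumptions can hold while the FDR tends to one. We then give a short proof of a corrected theorem for the same procedure: the FDR is asymptotically controlled if the number of discoveries diverges and dominates the expected excess of positive over negative null statistics. This follows from a finite-sample inequality that needs neither consistency nor weak dependence. Neither of the two new conditions can be dropped, and for dense, strong signals the sign condition is necessary and sufficient. The accompanying power theorem is also corrected.
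\end{abstract}

\noindent{\it Keywords:} Counterexample; False discovery rate; Leave-one-out; Mirror statistics; Random walk.

\section{Introduction}

Variable selection asks which of the covariates $X_1,\ldots,X_p$ affect a response $Y$. Write $\Ha$ for the indices of those that do, the {\it non-nulls}, and $\Hn$ for the {\it nulls}. Following \citet{BH}, a selected set $\Hh$ is judged by its false discovery proportion and rate,
\[
\FDP=\frac{|\Hh\cap\Hn|}{|\Hh|\vee1},\qquad \FDR=\E(\FDP),
\]
and the aim is to keep the FDR below a given $q\in(0,1)$. Many procedures select the variables whose statistics exceed a threshold $t$, and use the statistics below $-t$ to estimate how many selections are false. Two lines of work justify such estimates.

\underline{\bf The Knockoff-Type Arguments}. In \citet{BC}, the null signs are independent fair coins given the magnitudes. Optional stopping then gives FDR control, provided that one is added to the estimated number of false discoveries; see \citet{RK} on the need for this correction. \citet{KS} and \citet{KR} replace optional stopping by bounds along the whole random walk of null signs. \citet{BCS} allow inexact symmetry through a leave-one-out argument, a technique used earlier for $p$-values by \citet{BY} and \citet{FZ}.

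\underline{\bf The Mirror-Type Arguments}. \citet{Xing} and \citet{Dai} combine marginal symmetry with weak dependence, and show that the two empirical null tails are uniformly close. \citet{Fan} work with approximate symmetry over a range of thresholds. \citet{Zhang} shows that marginal symmetry alone is insufficient, because dependence can push a block of nulls to the positive side together.

The bi-Gaussian mirrors (BGM) procedure of \citet{WYJ}, hereafter WYJ, uses deliberately asymmetric statistics. WYJ split the upper tail into three parts, discard the third as negligible, and estimate the false discoveries by the other two. Their Theorem~1 asserts asymptotic FDR control under consistency and weak dependence.

In this paper, we show that this theorem is false as stated. We therefore do not prove it at full strength, and instead prove a corrected version for the same procedure. Let $M_j$ be the BGM statistics, let $R=|\Hh|$, and define the {\it sign bias}
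\begin{equation}\label{eq:Delta}
\Delta=\sum_{j\in\Hn}\{\PP(M_j>0)-\PP(M_j<0)\}.
\end{equation}
With no assumption on the data or on the accuracy of the estimates, we obtain
\[
\FDR\le q+\PP(0<R<r)+\frac{3\Delta}{r}+\frac{6}{\sqrt r}\qquad\text{for every } r\ge1.
\]
The proof takes about a page. It uses no result of WYJ and no convergence of empirical distribution functions.

The tools are borrowed. Bounding the whole sign walk is the idea of \citet{KS}, and our leave-one-out step is the classical one for the Benjamini--Hochberg procedure. We also use the standard device of binning followed by Cauchy--Schwarz, familiar from small-ball comparisons of the kind studied by \citet{AY}. What we add is the observation that the asymmetry of BGM {\it at zero} bounds the discarded term {\it at every threshold}. Table~\ref{tab} summarizes the results. We have not seen the supplement containing WYJ's proofs, and our counterexamples concern the statements in their article.

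\begin{table}[t]
\centering
\caption{The statements of WYJ and their replacements.}\label{tab}
\smallskip\small
\begin{tabular}{llll}
\toprule
Statement & Conclusion & Hypotheses & Status\\
\midrule
WYJ, Theorem 1 & FDR control & Assumptions 1--3 & false\\
Theorem \ref{thm:fdr} & finite-sample FDR bound & none & proved\\
Theorem \ref{thm:fdr} & FDR control & Assumption 5 & proved\\
WYJ, Theorem 2 & power tends to one & Assumptions 1, 2, 4 & false\\
Theorem \ref{thm:power} & power tends to one & Assumptions 2, 6 & proved\\
\bottomrule
\end{tabular}
\end{table}

Section 2 recalls the procedure and states the corrected theorems. Section 3 gives the counterexamples, and Section 4 concludes. Complete proofs appear in the supplementary materials at the end of the paper.

\section{Methodology and theoretical properties}

\subsection{Model setup and hypothesis testing}

The data are a normalized design $\bm X\in\mathbb R^{n\times p}$ and a response $\bm Y\in\mathbb R^n$, with $\E(\bm Y_i\mid\bm X)=g(\bm X_{i\cdot}\beta)$ for a given function $g$. Thus $\Hn=\{j:\beta_j=0\}$ and $\Ha=\{j:\beta_j\ne0\}$, of sizes $p_0$ and $p_1$. The power is $\E|\Hh\cap\Ha|/(p_1\vee1)$. Unless stated otherwise, limits are taken along a sequence of models with $p\to\infty$.

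\subsection{The bi-Gaussian mirrors}

The procedure of WYJ is as follows. Draw vectors $\bm\zeta_j^{(m)}\sim N(0,\bm I_n)$, for $j\le p$ and $m=1,2$, independently of each other and of the data. For each $(j,m)$, replace the column $\bm X_{\cdot j}$ by the two columns $\bm X_{\cdot j}\pm\bm\zeta_j^{(m)}$, whose true coefficients are both $\beta_j/2$. Refit by a fixed estimation rule to obtain their estimates $\widehat\beta^{\pm}_{j(m)}$, and put $W_j^{(m)}=4|\widehat\beta^+_{j(m)}\widehat\beta^-_{j(m)}|$. Given an estimate $\widehat\beta$ from the original data and a fixed $\kappa\ge1$, write
\[
A_j=W_j^{(1)},\qquad B_j=W_j^{(2)},\qquad \gamma_j=(1+|\widehat\beta_j|)^{-\kappa},\qquad M_j=A_j-\gamma_jB_j .
\]
The scores $A_j$ and $B_j$ are the same function of the data and of their own Gaussian vectors. This gives the only property that our FDR bound uses:
\begin{itemize}
\item[(P)] Given $(\bm X,\bm Y)$, the weights $\gamma_j\in(0,1]$ are constants, the $2p$ scores are nonnegative and independent, and $A_j$ has the same law as $B_j$.
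\end{itemize}

For $t\ge0$, define
\[
R(t)=\#\{j:M_j>t\},\quad V_1(t)=\#\{j:M_j<-t\},\quad V_2(t)=\#\{j:\gamma_jM_j\le t<M_j\}.
\]
The cutoff and the selected set are
\begin{equation}\label{eq:tau}
\tau=\min\{t\ge0:V_1(t)+V_2(t)\le q\,(R(t)\vee1)\},\qquad \Hh=\{j:M_j>\tau\},
\end{equation}
so that $R=R(\tau)$. The counts are right-continuous, so the minimum exists. WYJ take $t>0$ and use $\gamma_jM_j<t\le M_j$ in $V_2$, in which case the minimum must be read as an infimum. The two cutoffs agree almost surely if the conditional laws of the $M_j$ have no atoms away from zero (Section~S.4). This includes the continuous case that WYJ consider, and all our examples.

\subsection{The original statements}

WYJ work under the following assumptions, numbered as in their paper.

\begin{assumption}[Weights]\label{a1}
The weight is a monotone function $h$ of the absolute coefficient, with $h(0+)=1$ and $h(\infty)=0$.
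\end{assumption}
This is automatic for their choice $h(x)=(1+x)^{-\kappa}$.

\begin{assumption}[Consistency]\label{a2}
For a positive sequence $\delta_{n,p}\to0$, the largest coefficient error over the original fit and the $2p$ mirror fits is $O_P(\delta_{n,p})$.
\end{assumption}

\begin{assumption}[Weak dependence]\label{a3}
The $M_j$ are continuous random variables. For each $t\in\mathbb R$ there are $c>0$ and $\alpha\in(0,2)$ with $\mathrm{Var}(\#\{j\in\Hn:M_j>t\})\le cp_0^{\alpha}$.
\end{assumption}

\begin{assumption}[Signal strength]\label{a4}
$\min_{j\in\Ha}|\beta_j|/\delta_{n,p}\to\infty$.
\end{assumption}

Theorem 1 of WYJ states that Assumptions \ref{a1}--\ref{a3} give $\FDR\le q$ as $p_0\to\infty$. We read this in its weakest sense, $\limsup\FDR\le q$. Their Theorem 2 states that Assumptions \ref{a1}, \ref{a2} and \ref{a4} make the power tend to one as $p_1\to\infty$. Section~3 disproves both.

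\subsection{A corrected guarantee for FDR control}

An index with $M_j>t$ falls into one of three classes. It is counted in $V_2(t)$, or it satisfies $\gamma_jA_j-B_j>t$, or it is counted in
\[
V_3(t)=\#\{j:\gamma_jA_j-B_j\le t<\gamma_jM_j\}.
\]
Exchanging $A_j$ and $B_j$ turns the second condition into $M_j<-t$, so $V_1(t)$ estimates the size of the second class. Up to an endpoint, $V_3(t)$ is the count that WYJ discard. Let $V_3^0(t)$ be the same count restricted to $\Hn$.

\begin{lemma}\label{lem:walk}
For every $r\ge1$ there is a random variable $\xi_r\ge0$ with $\E\xi_r\le6/\sqrt r$ such that
\[
\FDP\le q+\frac{V_3^0(\tau)}{R}+\xi_r\qquad\text{on the event }\{R\ge r\}.
\]
\end{lemma}

After their Lemma 3, WYJ assert that $V_3=o_P(V_2)$. If this held at the cutoff, Lemma~\ref{lem:walk} alone would give FDR control whenever $R\to\infty$ in probability, since $V_2(\tau)\le q(R\vee1)$. Their assumptions do not ensure it. The next lemma supplies a bound that always holds.

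\begin{lemma}\label{lem:bias}
We have $\Delta=\sum_{j\in\Hn}\PP(\gamma_jB_j<A_j\le B_j/\gamma_j)$ and $\E V_3^0(\tau)\le3\Delta$.
\end{lemma}

Thus $\Delta$ is the expected number of nulls whose two scores are positive and agree up to the factor $\gamma_j$. Consistency sends the null weights to one, but $A_j/B_j$ may tend to one faster still. We therefore replace Assumptions \ref{a1}--\ref{a3} by the following.

\begin{assumption}[Many discoveries and balanced signs]\label{a5}
There is a sequence $r_p\to\infty$ such that {\rm(i)} $\PP(0<R<r_p)\to0$ and {\rm(ii)} $\Delta=o(r_p)$.
\end{assumption}

\begin{theorem}\label{thm:fdr}
For all $n$, $p$, $q\in(0,1)$ and $r\ge1$, the BGM procedure satisfies
\begin{equation}\label{eq:main}
\E(\FDP-q)_+\le\PP(0<R<r)+\frac{3\Delta}{r}+\frac{6}{\sqrt r}.
\end{equation}
In particular, Assumption \ref{a5} implies $\FDP\le q+o_P(1)$ and $\limsup\FDR\le q$.
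\end{theorem}

Because \eqref{eq:main} bounds a positive part, it can be summed over finitely many values of $\kappa$. If Assumption~\ref{a5} holds for each value in a fixed finite list, the conclusion therefore survives any data-driven choice from that list. This covers the self-guiding choice in Algorithm~1 of WYJ.

Condition (i) follows from a strengthened signal assumption, which also repairs the power theorem.

\begin{assumption}[Strong, bounded signals]\label{a6}
$\min_{j\in\Ha}\beta_j^2/\delta_{n,p}\to\infty$, and $\max_j|\beta_j|\le C$ for a constant $C$.
\end{assumption}

\begin{theorem}\label{thm:power}
Under Assumptions \ref{a2} and \ref{a6}, $\PP(\Ha\subseteq\Hh)\to1$. Hence, if $p_1\to\infty$, the power tends to one, and $\limsup\FDR\le q$ whenever $\Delta=o(p_1)$.
\end{theorem}

For dense signals, the remaining condition on $\Delta$ cannot be weakened.

\begin{theorem}\label{thm:iff}
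Suppose that Assumptions \ref{a2}, \ref{a3} and \ref{a6} hold and $\liminf p_1/p>0$. Then $\limsup\FDR\le q$ for every $q\in(0,1)$ if and only if $\Delta=o(p)$.
\end{theorem}

This condition holds for least squares with a well-conditioned design.

\begin{proposition}\label{prop:ols}
Let $\bm Y=\bm X\beta+\varepsilon$, where $\bm X$ is fixed and of full column rank and $\varepsilon\sim N(0,\bm I_n)$. Let all fits be least squares. If $n-p\to\infty$ and $(n-p)\max_{j\in\Hn}\{(\bm X^\top\bm X)^{-1}\}_{jj}=O(1)$, then $\Delta=o(p_0)$.
\end{proposition}

\section{Counterexamples}

We now exhibit three settings in which the original statements fail.

{\bf Covariate generation:} For $n>p$, take centered, orthogonal vectors $e_1,\ldots,e_p\in\mathbb R^n$ with $\|e_j\|^2=n$. For a set $\mathcal C\subseteq\{2,\ldots,p\}$, put
\[
\bm X_{\cdot j}=(1-n^{-1/2})^{1/2}e_1+n^{-1/4}e_j\quad(j\in\mathcal C),\qquad \bm X_{\cdot j}=e_j\quad(j\notin\mathcal C).
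\]
The design has full rank, and each column has mean zero and variance one.

{\bf Model settings:} Let $\bm Y=\bm X\beta+\varepsilon$ with $\varepsilon\sim N(0,\bm I_n)$ and $\Ha=\{1,\ldots,p_1\}$. All fits are least squares.
\begin{itemize}
\item[(1)] {\it No signal:} $p_1=0$ and $\mathcal C=\emptyset$.
\item[(2)] {\it Some collinear nulls:} $p_1=\lfloor p^{1/3}\rfloor$, $\beta_j=1$ on $\Ha$, and $\mathcal C$ consists of $\lfloor p^{2/3}\rfloor$ nulls.
\item[(3)] {\it Small signals:} $p_1=\lfloor p/2\rfloor$, $\beta_j=n^{-2/5}$ on $\Ha$, and $\mathcal C=\emptyset$.
\end{itemize}

\begin{theorem}\label{thm:counter}
Fix $\kappa\ge1$. There are sample sizes $n=n(p)$ for which Assumptions \ref{a1}--\ref{a3} hold in all three settings, with $c=\alpha=1$ for all $t$, and Assumption \ref{a4} holds in settings {\rm(2)} and {\rm(3)}. For every $q\in(0,1)$ we have $\PP(\tau>0)\to1$ and, in the respective settings,
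\begin{itemize}
\item[\rm(1)] $\liminf\FDR\ge1/2$, although $\Delta\to0$;
\item[\rm(2)] $\FDR\to1$, although $R\to\infty$ in probability and $\Delta=o(p_0)$;
\item[\rm(3)] the power is at most $1/2+o(1)$.
\end{itemize}
\end{theorem}

{\bf Results summary:} Setting (1) is the familiar effect of omitting the correction by one in the knockoff threshold. For $q<1/2$, it shows that Assumption~\ref{a5}(i) cannot be dropped. Setting (2) disproves Theorem~1 of WYJ at every level, even with many strong signals. It also shows that Assumption~\ref{a5}(ii) cannot be relaxed to $\Delta=o(p_0)$. As in \citet{Zhang}, a block of nulls lands on the positive side. Here, however, the cause is the weight $\gamma_j$, and the rescaled null statistics are asymptotically independent. Setting (3) disproves Theorem~2 of WYJ.

\section{Concluding remarks}

Consistency and weak dependence do not make BGM control the FDR, whereas many discoveries and nearly balanced null signs do. Our counterexamples use least squares with $n$ much larger than $p$, which the statements of WYJ allow. They do not contradict WYJ's simulations with the LASSO. For a sparse estimator, Lemma~\ref{lem:bias} gives $\Delta\le\E\#\{j\in\Hn:\widehat\beta_j\ne0\}$, and sharper bounds would be useful.

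Restoring $V_3$ to the left side of \eqref{eq:tau} is not a useful repair. For that rule, the proof of Lemma~\ref{lem:walk}, applied to all indices in place of $\Hn$, gives $1\le q+\xi_r$ on $\{R\ge r\}$. The number of discoveries would then be bounded in probability, however strong the signals.

\section*{Supplementary materials}

\subsection*{S.1\quad Proof of the FDR bound}

{\bf Proof of Lemma \ref{lem:walk}.}
Put $U_j=\gamma_j\max(A_j,B_j)-\min(A_j,B_j)$ and $s_j=\sign(A_j-B_j)$. For $t\ge0$,
\[
\{\gamma_jA_j-B_j>t\}=\{U_j>t,\ s_j=1\},\qquad \{M_j<-t\}=\{U_j>t,\ s_j=-1\}.
\]
Condition on the data and on all unordered pairs $\{A_j,B_j\}$. This fixes the $U_j$, and by (P) the signs $s_j$ with $U_j>0$ are independent and fair. List the null ones in decreasing order of $U_j$, breaking ties by index, and continue the list with fresh fair signs. Its partial sums $S_k$ form a simple random walk.

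Suppose that $R\ge r$. Let $K_\pm$ count the nulls with $U_j>\tau$ and $s_j=\pm1$, so that $K_+-K_-=S_K$ for $K=K_++K_-$. We have $K_+\le R$ because $M_j\ge\gamma_jA_j-B_j$, and $K_-\le V_1(\tau)\le qR$. Hence $K\le2R$. Splitting the selected nulls into the three classes of Section 2.4 gives
\[
|\Hh\cap\Hn|\le V_2(\tau)+K_++V_3^0(\tau)\le V_1(\tau)+V_2(\tau)+S_K+V_3^0(\tau)\le qR+S_K+V_3^0(\tau).
\]
So we may take $\xi_r=\sup_{x\ge r}\max_{k\le2x}|S_k|/x$. Doob's inequality gives $\E\max_{k\le y}S_k^2\le4y$. Summing over the ranges $2^ir\le x<2^{i+1}r$,
\[
(\E\xi_r)^2\le\E\xi_r^2\le\sum_{i\ge0}\frac{4\cdot2^{i+2}r}{(2^ir)^2}=\frac{32}{r}.\tag*{$\square$}
\]

\noindent{\bf Proof of Lemma \ref{lem:bias}.}
Work conditionally on the data, fix $j\in\Hn$, and drop the subscript. By (P),
\[
\pi:=\PP(M>0)-\PP(M<0)=\PP(A>\gamma B)-\PP(B<\gamma A)=\PP(\gamma B<A\le B/\gamma).
\]
The index $j$ is counted in $V_3(t)$ exactly on the event $F_t=\{\gamma^2B<\gamma A-t\le B\}$. It suffices to show that $\PP(F_\tau)\le3\pi$, and then to sum over $j$ and average over the data. Since $F_t$ is empty for $\gamma=1$, assume $\gamma<1$.

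First fix $t\ge0$. For $k\in\mathbb Z$, let $I_k=(\gamma^{k+1},\gamma^k]$ and $J_k=(t+I_k)/\gamma$. Each of the two families consists of disjoint intervals $(a,b]$ with $a\ge\gamma b$. If $A$ and $B$ lie in the same such interval, then $\gamma B<A\le B/\gamma$. Writing $\mu$ for their common law, we get
\[
\sum_k\mu(I_k)^2\le\pi,\qquad\sum_k\mu(J_k)^2\le\pi.
\]
On $F_t$ we have $B>0$, and $B\in I_k$ forces $A\in J_k\cup J_{k+1}\cup J_{k+2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:three}
\PP(F_t)\le\sum_{i=0}^2\sum_k\mu(I_k)\mu(J_{k+i})\le3\pi.
\end{equation}

Now let $\tau'$ be the cutoff obtained by counting $j$ always in $R(t)$ and never in $V_1(t)$ or $V_2(t)$. It is independent of $(A,B)$. On $F_\tau$ we have $\gamma M>\tau$, so $j$ is already counted in this way for all $t\le\tau$, and therefore $\tau'=\tau$. Hence $\PP(F_\tau)\le\PP(F_{\tau'})\le3\pi$ by \eqref{eq:three}.\eop

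\medskip\noindent{\bf Proof of Theorem \ref{thm:fdr}.}
The FDP is at most one and vanishes when $R=0$. By Lemma~\ref{lem:walk},
\[
(\FDP-q)_+\le\mathbb I\{0<R<r\}+V_3^0(\tau)/r+\xi_r.
\]
Take expectations and apply Lemma~\ref{lem:bias}. For the last assertion, put $r=r_p$.\eop

\subsection*{S.2\quad Proofs of power and sharpness}

{\bf Proof of Theorem \ref{thm:power}.}
Let $b=\min_{j\in\Ha}|\beta_j|\le C$ and $\eta=b\,\delta_{n,p}^{1/2}$, so that $\delta_{n,p}=o(\eta)$ and $\eta=o(b^2)$. With probability tending to one, all coefficient errors are at most $\eta$. Work on this event, with $p$ large.

Every null has $|M_j|\le4\eta^2$. For a non-null, both scores are within $5|\beta_j|\eta$ of $\beta_j^2$, and $|\beta_j|/2\le|\widehat\beta_j|\le2C$. Thus $\gamma_j\ge(1+2C)^{-\kappa}$ and $1-\gamma_j\ge|\beta_j|/(2+4C)$, which gives
\[
M_j\ge(1-\gamma_j)\beta_j^2-10|\beta_j|\eta\ge\frac{b^3}{4+8C}.
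\]
Since $\eta^2=o(b^3)$, every non-null has $\gamma_jM_j>4\eta^2$. At $t=4\eta^2$ we therefore have $V_1(t)=V_2(t)=0$. So $\tau\le4\eta^2$ and $\Ha\subseteq\Hh$. The FDR assertion is Theorem~\ref{thm:fdr} with $r=p_1$.\eop

\medskip\noindent{\bf Proof of Theorem \ref{thm:iff}.}
Sufficiency follows from Theorem~\ref{thm:power}. Conversely, suppose that $\Delta/p\not\to0$, and let $N_\pm=\#\{j\in\Hn:\pm M_j>0\}$. Since $\Delta\ge0$, there is a subsequence along which $\E N_\pm/p\to a_\pm$ with $a_+>a_-$, and $p_1/p\to\rho>0$.

By Assumption~\ref{a3}, $N_-=p_0-N_+$ almost surely and $\mathrm{Var}(N_+)=o(p^2)$. Hence $N_\pm/p\to a_\pm$ in probability. By Theorem~\ref{thm:power}, all non-null statistics are positive with probability tending to one. Also $V_2(0)=0$. It follows that $\{V_1(0)+V_2(0)\}/R(0)\to a_-/(a_++\rho)$ in probability. Choose $q$ with
\[
\frac{a_-}{a_++\rho}<q<\frac{a_+}{a_++\rho}.
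\]
Along the subsequence, $\PP(\tau=0)\to1$ and $\FDR\to a_+/(a_++\rho)>q$.\eop

\subsection*{S.3\quad Proofs for least squares}

Let $\sigma_k^2=\{(\bm X^\top\bm X)^{-1}\}_{kk}$, and let $\Pi$ project onto the orthogonal complement of the columns of $\bm X$. For $\bm\zeta=\bm\zeta_j^{(m)}$, put
\[
u=u_{jm}=\frac{\bm\zeta^\top\Pi\varepsilon}{\|\Pi\bm\zeta\|^2},\qquad v=(\bm X^\top\bm X)^{-1}\bm X^\top\bm\zeta,\qquad G_{jm}=\frac{\bm\zeta^\top\Pi\varepsilon}{\|\Pi\varepsilon\|}.
\]
Regressing $\bm Y$ on $(\bm X,\bm\zeta)$ gives the coefficients $(\widehat\beta-uv,u)$. The mirror fit reparametrizes this regression, with $\widehat\beta^\pm_{j(m)}=(\widehat\beta_j-uv_j\pm u)/2$. Therefore
\begin{equation}\label{eq:ols}
W_j^{(m)}=|(\widehat\beta_j-uv_j)^2-u^2|.
\end{equation}
The $G_{jm}$ are independent standard normal variables, independent of $\varepsilon$. Both $\|\Pi\varepsilon\|^2$ and $\|\Pi\bm\zeta\|^2$ are $\chi^2_{n-p}$, so $\sqrt{n-p}\,u_{jm}=G_{jm}+o_P(1)$ as $n-p\to\infty$.

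Moreover, $v_k\sim N(0,\sigma_k^2)$, the vector $v$ is independent of $(u,\varepsilon)$, and $u\ne0$ almost surely. Given $(u,\varepsilon)$, the score \eqref{eq:ols} is the absolute value of a nonconstant polynomial in $v_j$. So the scores, and hence the $M_j$, have no atoms given the data.

\medskip\noindent{\bf Proof of Proposition \ref{prop:ols}.}
Take any sequence of nulls $j=j(p)$. Every subsequence has a further subsequence on which $(n-p)\sigma_j^2$ converges, say to $s^2$. There $\gamma_j\to1$ in probability, and \eqref{eq:ols} gives
\[
(n-p)M_j\ \xrightarrow{d}\ |s^2Z^2-G_1^2|-|s^2Z^2-G_2^2|
\]
for independent standard normal $Z,G_1,G_2$. The limit is symmetric and has no atoms, so $\E\sign(M_j)\to0$. As the sequence was arbitrary, this holds uniformly over $\Hn$.\eop

\medskip\noindent{\bf Proof of Theorem \ref{thm:counter}.}
We first fix $p\ge8$ and let $n\to\infty$.

{\it Limits of the statistics.} The variables $Z_j=e_j^\top\varepsilon/\sqrt n$ are independent standard normal. For a null $j$, the equation $e_j^\top(\bm Y-\bm X\widehat\beta)=0$ gives $\widehat\beta_j=\sigma_jZ_j$, where $\sigma_j=n^{-1/4}$ for $j\in\mathcal C$ and $\sigma_j=n^{-1/2}$ otherwise. For $j\in\mathcal C$, both scores equal $\widehat\beta_j^2+O_P(n^{-1})$ by \eqref{eq:ols}, and $1-\gamma_j=\kappa|\widehat\beta_j|\{1+o_P(1)\}$. Consequently
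\begin{align}
nM_j&=|Z_j^2-G_{j1}^2|-|Z_j^2-G_{j2}^2|+o_P(1), && j\in\Hn\setminus\mathcal C,\label{eq:l1}\\
n^{3/4}M_j&=\kappa|Z_j|^3+o_P(1), && j\in\mathcal C.\label{eq:l2}
\end{align}
The limiting variables are independent and have no atoms, and those in \eqref{eq:l1} are symmetric. In particular, $\Delta\to|\mathcal C|$.

For a non-null in setting (2), $\gamma_j\to2^{-\kappa}$ and $M_j\to1-2^{-\kappa}$ in probability. For a non-null in setting (3), $\widehat\beta_j=n^{-2/5}\{1+o_P(1)\}$. Hence $W_j^{(m)}=\widehat\beta_j^2-u_{jm}^2+O_P(n^{-7/5})$ and $(1-\gamma_j)\widehat\beta_j^2=O_P(n^{-6/5})$, so that
\begin{equation}\label{eq:l3}
nM_j=G_{j2}^2-G_{j1}^2+o_P(1).
\end{equation}

{\it The assumptions.} All coefficient errors are $O_P(\max_k\sigma_k+n^{-1/2})$. In settings (1) and (3) this is $O_P(n^{-1/2})$, and we take $\delta_{n,p}=n^{-9/20}$. In setting (2), $\bm X=(e_1,\ldots,e_p)L$ for a matrix $L$ whose inverse has entries $O(n^{1/4})$. Hence $\max_k\sigma_k=O(n^{-1/4})$, and we take $\delta_{n,p}=n^{-1/5}$. In each case, the probability that some error exceeds $\delta_{n,p}$ tends to zero. The ratio in Assumption~\ref{a4} is $n^{1/5}$ in setting (2) and $n^{1/20}$ in setting (3).

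By P\'olya's theorem, weak convergence to a continuous distribution function is uniform. Apply this to each pair of rescaled statistics in \eqref{eq:l1}--\eqref{eq:l2}. For distinct nulls $j$ and $k$, the covariance of $\mathbb I\{M_j>t\}$ and $\mathbb I\{M_k>t\}$ then tends to zero uniformly in $t$. So, for large $n$, the variance in Assumption~\ref{a3} is at most $p_0/4+o(1)\le p_0$ for all $t$.

{\it Setting {\rm(1)}.} By \eqref{eq:l1} and $\gamma_j\to1$, the probability that some $j$ has $\gamma_jM_j>\max_{k\ne j}|M_k|$ tends to $1/2$. On this event, $V_1(t)=V_2(t)=0$ at $t=\max_{k\ne j}|M_k|$. So $j$ is selected and $\FDP=1$.

{\it Setting {\rm(2)}.} Put $t=n^{-7/8}$. With probability tending to one, $|M_j|<t$ on $\Hn\setminus\mathcal C$ and $\gamma_jM_j>t$ on $\mathcal C\cup\Ha$. Then $V_1(t)=V_2(t)=0$, so all of $\mathcal C$ is selected. This gives $R\ge|\mathcal C|$ and $\FDP\ge|\mathcal C|/(|\mathcal C|+p_1)$.

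{\it Setting {\rm(3)}.} Selection requires $M_j>0$. For each non-null, this event has probability tending to $1/2$ by \eqref{eq:l3}.

{\it Choice of $n(p)$.} For each $p$, choose $n(p)>p$ so large that the variance bound holds, and that $\Delta$ and the finitely many probabilities above are within $1/p$ of their limits. Require also that the law of $(\sign M_j)_{j\le p}$ be within $1/p$ of its limit in total variation. Now let $p\to\infty$. The assumptions hold, and conclusions (1)--(3) follow because $p_1=o(|\mathcal C|)$ and $|\mathcal C|=o(p_0)$ in setting (2). Finally, in each setting all but $o(p)$ of the limiting signs are independent and fair. Hence $V_1(0)/R(0)\to1$ in probability, and $\PP(\tau>0)\to1$.\eop

\subsection*{S.4\quad The endpoint convention}

Let $\tau^*$ be the infimum of the $t>0$ that satisfy the inequality in \eqref{eq:tau} with WYJ's version of $V_2$. The two versions agree outside the finitely many breakpoints $|M_j|$ and $\gamma_jM_j$. Our inequality holds on an interval starting at $\tau$, so $\tau^*\le\tau$.

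If $\tau^*<\tau$, their inequality holds at some positive breakpoint $t$ and fails immediately on both sides of it. Suppose that only one index $j$ has a breakpoint at $t$. If $t=\gamma_jM_j<M_j$, their counts at $t$ equal those just to the left. If $t=|M_j|$, moving just to the right leaves $R(t)$ unchanged and does not increase $V_1+V_2$. Either case is a contradiction. So two indices share a positive breakpoint. By (P), this has probability zero when the conditional laws of the $M_j$ have no atoms away from zero.

\end{document}
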